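\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}

\title{Sharp and nearly sharp bounds for the Schweizer--Wolff measure\\ at fixed Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spearman's rho lets positive and negative departures from independence cancel, while the Schweizer--Wolff measure $\sigma$ adds them up.
How much dependence can be lost in this cancellation?
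We study the set of values that $\rho$ and $\sigma$ attain jointly.
We determine this set in closed form for a class of copulas that contains all quasi-concave and all Schur-concave copulas, all U-shaped functional relations, and all copulas that cross the independence copula at most once along each line of slope one.
Its upper boundary is attained by rankings that agree on one block and are reversed on the other, or by their reflections.
The same boundary is exact over all copulas when $|\rho|$ is sufficiently close to one.
For arbitrary copulas and arbitrary $\rho$, we prove an explicit bound which, evaluated numerically, lies less than $0.016$ above this boundary.
In particular, the largest possible value of $\sigma-|\rho|$ lies between $0.621$ and $0.637$.
Whether the boundary is exact for all copulas at every value of $\rho$ remains open.
The sharp results come from compressing monotone subsets of the tetrahedron of $2\times2$ tables.
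The general bound rests on the known region of Spearman's rho and the symmetrized Blest coefficient.
\end{abstract}

\section{Introduction}

A rank correlation of zero does not rule out a strong dependence.
If one variable first falls and then rises with the other, the two trends can offset each other completely.
One would like to know how large this effect can be, and which patterns of dependence hide best behind a given rank correlation.

For Spearman's rho, there is a canonical way to pose this question.
Let $\CC$ be the class of bivariate copulas, see \cite{nelsen}, with its distinguished members $M(u,v)\coloneqq\min\{u,v\}$, $W(u,v)\coloneqq\max\{u+v-1,0\}$ and $\Pi(u,v)\coloneqq uv$.
Spearman's rho and the measure of Schweizer and Wolff \cite{sw} are
\[
  \rho(C)\coloneqq12\int_0^1\!\int_0^1\bigl(C(u,v)-uv\bigr)\de u\de v,
  \qquad
  \sigma(C)\coloneqq12\int_0^1\!\int_0^1\bigl|C(u,v)-uv\bigr|\de u\de v.
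\]
They satisfy $|\rho|\le\sigma\le1$, and $\sigma$ vanishes only at $\Pi$.
The difference $\sigma-|\rho|$ is exactly what is lost by cancellation.
The reflection $C^\perp(u,v)\coloneqq u-C(u,1-v)$ negates $\rho$ and preserves $\sigma$.

Much is known about the values that Spearman's rho attains jointly with other coefficients.
The region with Kendall's tau is due to Schreyer, Paulin and Trutschnig \cite{spt}.
The regions with Chatterjee's rank correlation, Spearman's footrule and Gini's gamma were found in \cite{ar-xi,ar-footrule,ars}.
The work closest to ours is that of Rockel \cite{rockel}, who determined the region of $\rho$ and the symmetrized Blest coefficient $\eta$ and left the comparison of $\eta$ with $\sigma$ open.
We are not aware of a description of the $(\rho,\sigma)$-region either.
Its upper boundary requires maximizing a convex functional, so convex duality does not certify a candidate.

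The candidates that we need are the extremal copulas of \cite{rockel}.
For $s\in[0,1]$, the shuffle
\[
  S_s\coloneqq\min\bigl\{M,\max\{1-s,W\}\bigr\}
\]
keeps the ranks in $[0,1-s]$ and reverses those in $[1-s,1]$.
By Lemma~\ref{lem:shuffles}, $\rho(S_s)=1-2s^3$ and
\begin{equation}
  \label{eq:Sigma}
  \sigma(S_s)=\Sigma(s)\coloneqq1-6s(1-s)(2-s)-12(1-s)^2\log(1-s),
\end{equation}
where $\Sigma(1)\coloneqq1$.
With $s(r)\coloneqq(\frac{1-r}{2})^{1/3}$, both $S_{s(r)}$ and $S_{s(-r)}^\perp$ have Spearman's rho $r$.
We put
\[
  \sigma_+(r)\coloneqq\max\bigl\{\Sigma(s(r)),\Sigma(s(-r))\bigr\},\qquad r\in[-1,1].
\]

Our first result needs one restriction on the copula.
We say that $C$ has a \emph{dip} if there are three points $p_1,p_2,p_3\in[0,1]^2$, lying in this order on a line of slope $-1$, and a number $c$ such that
\[
  \Pi(p_i)<c<C(p_i)\quad\text{for }i=1,3,
  \qquad\text{and}\qquad
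  C(p_2)<c<\Pi(p_2).
\]
Let $\CC_0$ be the class of copulas $C$ for which at least one of $C$ and $C^\perp$ has no dip.
Remark~\ref{rem:class} shows that $\CC_0$ contains the copulas listed in the abstract, but not all copulas.

\begin{theorem}[Exact $(\rho,\sigma)$-region of $\CC_0$]
\label{thm:class}
We have
\[
  \bigl\{(\rho(C),\sigma(C)):C\in\CC_0\bigr\}
  =\bigl\{(r,q)\in[-1,1]\times\R:\ |r|\le q\le\sigma_+(r)\bigr\}.
\]
The upper bound is attained by $S_{s(r)}$ or by $S_{s(-r)}^\perp$.
\end{theorem}

The standard example of an uncorrelated functional relation, $V=|2U-1|$ for uniform $U$, has $\sigma=\frac12$.
It is therefore far from extremal, since $\sigma_+(0)=\Sigma(2^{-1/3})\approx0.6210$.
Within $\CC_0$, the largest loss at $\rho=0$ is achieved by keeping about one fifth of the ranks and reversing the rest.

Near perfect rank correlation, the restriction can be removed.

\begin{theorem}[Exact fibers near $|\rho|=1$]
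\label{thm:near}
There is $r_0<1$ such that
\[
  \bigl\{\sigma(C):C\in\CC,\ \rho(C)=r\bigr\}=\bigl[|r|,\sigma_+(r)\bigr]
  \qquad\text{whenever }r_0\le|r|\le1.
\]
\end{theorem}

This statement is qualitative, since the value of $r_0$ given by our proof is extremely close to one.
For the remaining values of $\rho$, we do not prove that $\sigma_+$ bounds every copula, but we obtain a slightly larger bound.
It involves Blest's coefficient \cite{blest,gp},
\[
  \nu(C)\coloneqq24\int_0^1\!\int_0^1(1-u)\,C(u,v)\de u\de v-2,
\]
and the function $\omega(r)\coloneqq2s(r)^3(1-s(r))$.

\begin{theorem}[A bound for all copulas]
\label{thm:all}
Every $C\in\CC$ satisfies
\begin{align}
  \sigma(C)&\le\tfrac{7}{12}+\tfrac{5}{12}\rho(C)^2+\tfrac54\bigl(\nu(C)-\rho(C)\bigr)^2,\label{eq:blest}\\
  \sigma(C)&\le\tfrac{7}{12}+\tfrac{5}{12}\rho(C)^2+\tfrac54\,\omega\bigl(|\rho(C)|\bigr)^2.\label{eq:universal}
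\end{align}
Consequently,
\[
  0.621<\Sigma(2^{-1/3})\le\max_{C\in\CC}\bigl(\sigma(C)-|\rho(C)|\bigr)\le\tfrac{7}{12}+\tfrac54\bigl(1-2^{-1/3}\bigr)^2<0.637.
\]
\end{theorem}

At $|\rho|=0,\frac12,\frac34$, the attained values $\sigma_+$ are approximately $0.621$, $0.717$, $0.829$, and the bounds~\eqref{eq:universal} are approximately $0.637$, $0.730$, $0.837$.
Numerically, the two explicit curves differ by less than $0.016$ throughout.
Inequality~\eqref{eq:blest} also has a direct interpretation: if $\rho=0$ and $\sigma>\frac7{12}$, then Blest's coefficient cannot vanish.

For Theorem~\ref{thm:class}, we view a copula as a surface in the tetrahedron of $2\times2$ probability tables, whose geometry is described in \cite{fg}.
The set above this surface is monotone, and both coefficients become volumes.
We simplify this set by two compressions.
The idea of compressing a monotone set is borrowed from the shifting method of extremal set theory, see \cite{frankl}.
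The resulting one-dimensional problem, with its two competing solutions, resembles the theorem of Ahlswede and Katona \cite{ak} on sums of squared degrees.
Theorem~\ref{thm:near} adds an iteration in the manner of De Giorgi.
Theorem~\ref{thm:all} combines the Legendre expansion familiar from the Anderson--Darling statistic \cite{ad} with the $(\rho,\eta)$-region of \cite{rockel}.

Section~\ref{sec:prelim} introduces the tetrahedron.
The three theorems are proved in Sections~\ref{sec:class}, \ref{sec:near} and~\ref{sec:all}, and Section~\ref{sec:open} describes what is left open.

\section{Notation and preliminaries}
\label{sec:prelim}

We write $|A|$ for the Lebesgue measure of a subset of $\R$ or $\R^2$.
Let
\[
  T\coloneqq\bigl\{(t,x,y,z)\in[0,1]^4:\ t+x+y+z=1\bigr\},
\]
and let $\mathrm{d}\mu\coloneqq6\de t\de x\de y$ be the uniform distribution on $T$.
A point of $T$ is a table with diagonal cells $t,z$, off-diagonal cells $x,y$ and margins
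\[
  u\coloneqq t+x,\qquad v\coloneqq t+y.
\]
In the coordinates $(u,v,t)$, the tetrahedron is $\{W(u,v)\le t\le M(u,v)\}$, and $\mathrm{d}\mu=6\de u\de v\de t$.
Since $uv-t=xy-tz$, the negatively associated tables form the set
\[
  I\coloneqq\{tz<xy\}=\{t<uv\}.
\]
The swap $(t,x,y,z)\mapsto(x,t,z,y)$ preserves $\mu$ and exchanges $I$ with its complement up to a null set.
In particular, $\mu(I)=\frac12$.

A Borel set $E\subseteq T$ is called \emph{monotone} if, together with $(t,x,y,z)$, it contains every $(t',x',y',z')\in T$ with $t'\ge t$, $z'\ge z$, $x'\le x$ and $y'\le y$.

For fixed $(x,y)$, put $m\coloneqq1-x-y$ and $E_{x,y}\coloneqq\{t\in[0,m]:(t,x,y,m-t)\in E\}$.
If $m^2<4xy$, then $I_{x,y}=[0,m]$.
Otherwise,
\begin{equation}
  \label{eq:ends}
  I_{x,y}=[0,e)\cup(m-e,m],\qquad e\coloneqq\tfrac12\bigl(m-\sqrt{m^2-4xy}\bigr).
\end{equation}
We call $E$ \emph{compressible} if, for almost every $(x,y)$ with $m^2\ge4xy$, the section $E_{x,y}$ either misses one of the two intervals in~\eqref{eq:ends} or contains almost all of $[e,m-e]$.

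\begin{lemma}[Volume representation]
\label{lem:volume}
For $C\in\CC$, the set $E_C\coloneqq\{t>C(u,v)\}\subseteq T$ is monotone, and
\begin{equation}
  \label{eq:volume}
  \rho(C)=1-2\mu(E_C),\qquad\sigma(C)=\rho(C)+4\mu(E_C\cap I).
\end{equation}
If $C^\perp$ has no dip, then $E_C$ is compressible.
\end{lemma}

\begin{proof}
Let two tables be ordered as in the definition of monotonicity.
Each of $u'-u$, $v'-v$ and their sum is then at most $t'-t$.
As $C$ is nondecreasing and $1$-Lipschitz in each variable,
\[
  C(u',v')\le C(u,v)+(u'-u)^++(v'-v)^+\le C(u,v)+t'-t.
\]
Thus $E_C$ is monotone.
Integrating over $t$ first gives $\mu(E_C)=6\iint(M-C)$ and $\mu(E_C\cap I)=6\iint(\Pi-C)^+$, which implies~\eqref{eq:volume}.

Now fix $(x,y)$ with $m^2\ge4xy$.
The points $p(t)\coloneqq(t+x,1-t-y)$ lie on a line of slope $-1$, and
\[
  C^\perp(p(t))=x+t-C(u,v),\qquad\Pi(p(t))=x+t-uv.
\]
Suppose that the section of $E_C$ meets the two intervals in~\eqref{eq:ends} at $t_1$ and $t_3$.
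Then $\Pi<x<C^\perp$ at $p(t_1)$ and $p(t_3)$, while $\Pi(p(t))>x$ for $t\in(e,m-e)$.
If $C^\perp$ has no dip, it follows that $t\ge C(u,v)$ for all these $t$.
Since $\{t=C(u,v)\}$ is a $\mu$-null set, $E_C$ is compressible.
\end{proof}

For $d\in[0,1]$, define
\[
  f_1(d)\coloneqq\sum_{k\ge4}\frac{6\,d^{k/3}}{k(k-1)(k-2)},
  \qquad
  f_2(d)\coloneqq f_1(1-d)+d-\tfrac12,
  \qquad
  f\coloneqq\max\{f_1,f_2\}.
\]
Since $f_1$ is convex and $f_1(1)=\frac12$, the function $f$ is convex with $f(0)=0$.
Moreover, $f(d)\ge\frac14d^{4/3}$.

\begin{lemma}[The extremal shuffles]
\label{lem:shuffles}
Let $a\in[0,1]$.
If $E=\{t\ge a\}$, then $\mu(E\cap I)=f_1(\mu(E))$, and if $E=\{x\le a\}$, then $\mu(E\cap I)=f_2(\mu(E))$.
Furthermore, $\rho(S_s)=1-2s^3$, formula~\eqref{eq:Sigma} holds, and
\begin{equation}
  \label{eq:sigma-f}
  \sigma_+(1-2d)=1-2d+4f(d),\qquad d\in[0,1].
\end{equation}
\end{lemma}

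\begin{proof}
For fixed $u$, the pair $(x,z)$ ranges over $[0,u]\times[0,1-u]$, and $I=\{uz<(1-u)x\}$.
Hence every set $E=\{x\le g(u)\}$ with $0\le g(u)\le u$ satisfies
\begin{equation}
  \label{eq:profile}
  \mu(E)=6\int_0^1(1-u)\,g(u)\de u,
  \qquad
  \mu(E\cap I)=3\int_0^1\frac{1-u}{u}\,g(u)^2\de u.
\end{equation}
Up to a null set, $\{t\ge a\}$ corresponds to $g(u)=(u-a)^+$.
With $s=1-a$, this gives $\mu(E)=s^3$ and
\[
  \mu(E\cap I)=-3s+\tfrac92s^2-s^3-3(1-s)^2\log(1-s)=f_1(s^3).
\]
The swap maps $\{t>a\}$ to the complement of $\{x\le a\}$, which yields the formula involving $f_2$.
Finally, $E_{S_s}$ coincides with $\{t\ge1-s\}$ up to a null set, so the remaining claims follow from~\eqref{eq:volume}.
\end{proof}

\begin{remark}[The class $\CC_0$]
\label{rem:class}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item
A dip requires $C(p_2)<\min\{C(p_1),C(p_3)\}$.
It is therefore impossible if $C$ is quasi-concave along every line of slope $-1$.
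This covers quasi-concave and Schur-concave copulas, and in particular all Archimedean copulas.
\item
Let $V$ be a U-shaped function of $U$, so that the events $\{V\le v\}$ correspond to nested intervals $[a(v),a(v)+v]$ of values of $U$.
On the line $u+v=k$, the copula equals $\min\{(k-v-a(v))^+,v\}$.
This is the minimum of a nonincreasing and an increasing function of $v$, so (a) applies.
Inverted U-shapes are covered by reflection.
\item
A dip of $C$ forces the sign pattern $+,-,+$ of $C-\Pi$ along a line of slope $-1$.
A dip of $C^\perp$ forces the pattern $-,+,-$ along a line of slope $1$.
Hence $C\in\CC_0$ as soon as one of these patterns is absent.
\item
The copula $C(u,v)=uv+\sin(11\pi u)\sin(\pi v)/(11\pi^2)$ is not in $\CC_0$.
The points $(a+\frac j{11},a-\frac j{11})$, $j=-1,0,1$, and the level $c=a^2-\frac1{242}$ give a dip of $C$ for $a=\frac12$ and a dip of $C^\perp$ for $a=\frac12+\frac1{11}$.
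\end{enumerate}
\end{remark}

\section{\texorpdfstring{The exact $(\rho,\sigma)$-region of $\CC_0$}{The exact (rho,sigma)-region of C0}}
\label{sec:class}

By~\eqref{eq:volume} and~\eqref{eq:sigma-f}, the upper bound in Theorem~\ref{thm:class} reduces to the following statement.

\begin{proposition}[Extremal monotone sets]
\label{prop:main}
Every monotone and compressible set $E\subseteq T$ satisfies $\mu(E\cap I)\le f(\mu(E))$.
\end{proposition}

We change $E$ in three stages, each of which preserves $\mu(E)$ and does not decrease $\mu(E\cap I)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every section $E_{x,y}$ is pushed to one end of its segment.
\item Every slice of constant $t$ is replaced by an optimal slice of the same area, see Lemma~\ref{lem:planar}.
Because of the first stage, the new slices fit together and are described by a single Lipschitz function.
\item This function is optimized, see Lemma~\ref{lem:profile}.
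\end{enumerate}

\subsection{A planar inequality}

Fix $t\in(0,1)$.
In the coordinates $(u,v)$, the corresponding slices of $T$ and $T\setminus I$ are
\[
  \Delta\coloneqq\{u\ge t,\ v\ge t,\ u+v\le1+t\},
  \qquad
  R\coloneqq\{u\ge t,\ v\ge t,\ uv\le t\}\subseteq\Delta.
\]
For $(u,v)\in\Delta$, let $\Delta(u,v)\coloneqq\{(u',v')\in\Delta:u'\ge u,\ v'\ge v\}$ be the triangle with apex $(u,v)$.
An \emph{upper set} of $\Delta$ is a union of such triangles.

\begin{lemma}[Optimal slices]
\label{lem:planar}
If $J$ is an upper set of $\Delta$ with $|J|=L^2/2$, where $L\ge0$, then
\[
  |J\cap R|\le\bigl|\{u\ge1-L\}\cap R\bigr|.
\]
\end{lemma}

\begin{proof}
The right-hand side equals $\Psi(L^2/2)\coloneqq t(-\log(1-L)-L)$, where $0\le L\le1-t$.
Since $\Psi'(L^2/2)=t/(1-L)$, the function $\Psi$ is convex, with $\Psi(0)=0$ and $0<\Psi'<1$ in the interior of its domain.
We call $|J\cap R|-\Psi(|J|)$ the excess of $J$.

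Suppose that some upper set has positive excess.
By approximation from inside, so has a union of finitely many triangles $\Delta(u_i,v_i)$, $i=1,\dots,k$.
Take $k$ minimal and, by compactness, choose the apexes so that the excess of their union $J$ is maximal.
We may order them so that $u_1<\dots<u_k$ and $v_1>\dots>v_k$.

\emph{Step 1: separation.}
If $u_iv_i\ge t$, deleting the $i$th triangle does not decrease the excess.
If $u_{i+1}v_i\le t$, replacing the triangles $i$ and $i+1$ by $\Delta(u_i,v_{i+1})$ adds a rectangle contained in $R$, which does not decrease the excess either.
By minimality of $k$, we therefore have $u_iv_i<t$ for all $i$ and $u_{i+1}v_i>t$ for $i<k$.
Hence the sets $\Delta(u_i,v_i)\cap R$ are disjoint.
Their areas
\[
  t\log\frac{t}{u_iv_i}-t+u_iv_i
\]
depend only on the products $u_iv_i$.

\emph{Step 2: sliding an apex.}
Suppose that $u_i>t$ and $v_i>t$, and move this apex to $(u,v)=(u_i\mathrm e^{\theta},v_i\mathrm e^{-\theta})$.
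For small $|\theta|$, the value of $|J\cap R|$ does not change.
The area $A(\theta)$ of the union must therefore have a local minimum at $0$.
With $v_0\coloneqq u_{k+1}\coloneqq\infty$, the exposed vertical and horizontal sides of the triangle have the positive lengths
\[
  p=\min\{v_{i-1},1+t-u\}-v,\qquad q=\min\{u_{i+1},1+t-v\}-u.
\]
Thus $A'=vq-up$, and $up=vq$ at $\theta=0$.
The right derivative of $A'$ at $0$ is
\[
  -up-vq-2uv+\varepsilon_1u^2+\varepsilon_2v^2,\qquad\varepsilon_1,\varepsilon_2\in\{0,1\},
\]
where $\varepsilon_1=1$ is possible only if $p=1+t-u-v$.
In that case $p\ge q$, and hence $u\le v$.
So $\varepsilon_1u^2\le uv$, and likewise $\varepsilon_2v^2\le uv$.
The right derivative is negative, a contradiction.

\emph{Step 3: apexes on the sides.}
Every apex thus lies on $\{u=t\}$ or $\{v=t\}$, so $k\le2$.
For $k=1$, the excess is zero.
Let $k=2$, with apexes $(t,v_1)$ and $(u_2,t)$.
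If $u_2+v_1\ge1+t$, the two triangles do not overlap, and the excess is nonpositive because $\Psi$ is superadditive.

Otherwise, $\Delta\setminus J$ is the rectangle $[t,u_2)\times[t,v_1)$.
The area of its part outside $R$ depends only on $u_2v_1$.
When the corner moves to $(u_2\mathrm e^\theta,v_1\mathrm e^{-\theta})$, the area of the whole rectangle is
\[
  u_2v_1+t^2-t(u_2\mathrm e^\theta+v_1\mathrm e^{-\theta}),
\]
which is strictly concave in $\theta$.
A small move in a suitable direction therefore increases $|J|$ and $|J\cap R|$ by the same positive amount.
Since $\Psi'<1$, the excess increases, again a contradiction.
\end{proof}

\subsection{The one-dimensional problem}

Let $\mathcal G$ be the set of nondecreasing $1$-Lipschitz functions $g$ on $[0,1]$ with $g(0)=0$, and put $w(u)\coloneqq(1-u)/u$.

\begin{lemma}[Optimal profiles]
\label{lem:profile}
Let $d\in[0,1]$.
The maximum of $Q(g)\coloneqq\int_0^1wg^2\de u$ over all $g\in\mathcal G$ with $6\int_0^1(1-u)g\de u=d$ is attained by a function of the form $(u-a)^+$ or $\min\{u,a\}$.
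\end{lemma}

\begin{proof}
The cases $d\in\{0,1\}$ are trivial, so let $0<d<1$.
A maximizer $g$ exists by the Arzel\`a--Ascoli theorem.
Put $n(u)\coloneqq g(u)/u$.

\emph{Step 1: phases.}
As $Q$ is convex, $g$ also maximizes the linearization of $Q$ at $g$ under the constraint.
Since $d$ is interior to the range of the constraint, there is a multiplier $\kappa\in\R$ such that $g$ maximizes
\[
  \tilde g\mapsto\int_0^1(1-u)(n-\kappa)\tilde g\de u=\int_0^1H\tilde g'\de u,
  \qquad
  H(u)\coloneqq\int_u^1(1-v)\bigl(n(v)-\kappa\bigr)\de v,
\]
over all of $\mathcal G$.
Hence $g'=1$ on $\{H>0\}$ and $g'=0$ on $\{H<0\}$.
The function $H$ does not vanish identically.
Otherwise $n$ would be constant, and $g$ would be the unique minimizer of $Q$ by Jensen's inequality.

We call the components of $\{H\ne0\}\cap(0,1)$ \emph{phases}.
A phase is \emph{rising} if $g'=1$ on it and \emph{flat} otherwise, and a phase $(\alpha,\beta)$ is \emph{inner} if $\alpha>0$.
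On a phase, $n$ has the form $1-a/u$ or $a/u$ with $a\ge0$.
An inner phase satisfies $H(\alpha)=H(\beta)=0$, that is,
\begin{equation}
  \label{eq:balance}
  \int_\alpha^\beta(1-u)(n-\kappa)\de u=0.
\end{equation}
As $H\ne0$ there, $n$ is strictly monotone on the phase and crosses $\kappa$ in its interior.
On a phase with $\alpha=0$, the function $n$ is constant and differs from $\kappa$, and $\beta<1$ because $0<d<1$.
In both cases, $H'\ne0$ at every endpoint lying in $(0,1)$.
Each such endpoint is therefore shared with a phase of the other kind.

\emph{Step 2: the second variation.}
Choose two inner phases $P_1,P_2$.
Add small constants $\delta_1,\delta_2$ to $g$ on them, and move their endpoints in $(0,1)$ so that the new function $\tilde g$ is continuous.
Then $\tilde g\in\mathcal G$.
For $\Lambda(g)\coloneqq Q(g)-2\kappa\int_0^1(1-u)g\de u$, we obtain
\begin{align*}
  \Lambda(\tilde g)-\Lambda(g)
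  &=\int_0^1w(\tilde g-g)^2\de u+2\int_0^1H(\tilde g'-g')\de u\\
  &=h(P_1)\delta_1^2+h(P_2)\delta_2^2+2c\,\delta_1\delta_2+o(\delta_1^2+\delta_2^2).
\end{align*}
Here
\[
  h\bigl((\alpha,\beta)\bigr)\coloneqq\int_\alpha^\beta w\de u-|H'(\alpha)|-|H'(\beta)|,
\]
and $c$ is the value of $|H'|$ at the common endpoint of $P_1$ and $P_2$, with $c=0$ if there is none.
Indeed, an endpoint between phases shifted by $\delta$ and $\delta'$ moves by $|\delta-\delta'|$, and to leading order it contributes $-|H'|(\delta-\delta')^2$ to $2\int H(\tilde g'-g')\de u$.

The constraint has nonzero partial derivatives in $\delta_1$ and $\delta_2$, so it is preserved along a curve through the origin.
Since $g$ is a maximizer, the quadratic form above cannot be positive definite.

\emph{Step 3: at most two inner phases.}
On a rising inner phase, $n'=(1-n)/u$, so that
\[
  |H'(\alpha)|+|H'(\beta)|=\bigl[(1-u)(n-\kappa)\bigr]_\alpha^\beta=\int_\alpha^\beta\bigl((1-n)w-(n-\kappa)\bigr)\de u.
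\]
As $n$ increases and $1-u$ decreases, \eqref{eq:balance} and Chebyshev's integral inequality give $\int_\alpha^\beta(n-\kappa)\de u\ge0$.
Hence
\begin{equation}
  \label{eq:h}
  h\bigl((\alpha,\beta)\bigr)\ge\int_\alpha^\beta nw\de u>0.
\end{equation}
The substitution $g\mapsto u-g$ turns the problem for $d$ into the problem for $1-d$ and exchanges the two kinds of phases.
Thus $h>0$ on flat inner phases as well.
By Step~2, any two inner phases are adjacent.
In view of Step~1, the interval $(0,1)$ consists of an initial phase followed by one or two inner phases.
If there is one, $g$ has the asserted form.

\emph{Step 4: excluding two inner phases.}
By the symmetry just used, we may assume that $g=0$ on $(0,\alpha)$, that $P_1=(\alpha,\beta)$ is rising, and that $P_2=(\beta,1)$ is flat.
Put $b\coloneqq n(\beta)\in(0,1)$ and $q\coloneqq1-\kappa/b>0$, so that $c=(1-\beta)qb$.

On $P_1$, the function $n$ is concave and runs from $0$ to $b$, so $n(u)\ge b\frac{u-\alpha}{\beta-\alpha}$.
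The mean of $\frac{u-\alpha}{\beta-\alpha}$ with respect to the weight $1-u=(1-\beta)+(\beta-u)$ is at least $\frac13$.
Hence~\eqref{eq:balance} gives $\kappa\ge b/3$, that is, $q\le\frac23$.
Moreover, $\mathrm{d}u/u=\mathrm{d}n/(1-n)$ on $P_1$, so~\eqref{eq:h} and Jensen's inequality yield
\[
  h(P_1)\ge(1-\beta)\int_0^b\frac{n}{1-n}\de n\ge\frac{(1-\beta)b^2}{2-\frac43b}.
\]

On $P_2$, we have $n=b\beta/u$.
With $\Omega\coloneqq\int_\beta^1w\de u$, equation~\eqref{eq:balance} and Jensen's inequality give
\[
  \frac{(1-q)(1-\beta)^2}{2\beta}=\Omega\ge\frac{3(1-\beta)^2}{2(1+2\beta)}.
\]
It follows that $q\le\frac{1-\beta}{1+2\beta}$, and then that $\Omega\ge\frac32(1-\beta)q$.
Since $h(P_2)=\Omega-c$,
\[
  h(P_2)-\frac{c^2}{h(P_1)}\ge(1-\beta)\,q\,\bigl(\tfrac32-b\bigr)\bigl(1-\tfrac43q\bigr)>0.
\]
The quadratic form is positive definite, contradicting Step~2.
\end{proof}

\subsection{Two compressions}

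We use the elementary bound
\begin{equation}
  \label{eq:growth}
  \bigl|A+[0,\varepsilon]\bigr|\ge|A|+\varepsilon
\end{equation}
for nonempty bounded Borel sets $A\subseteq\R$.
It holds because the sum contains both $A$ and $(\sup A,\sup A+\varepsilon)$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: compression along segments.}
Put $\ell(x,y)\coloneqq|E_{x,y}|$ and $E'\coloneqq\{t>m-\ell(x,y)\}$.
Then $\mu(E')=\mu(E)$.
If $m^2<4xy$, both sections lie in $I_{x,y}$.
Otherwise,
\[
  |E'_{x,y}\cap I_{x,y}|=\max\bigl\{\min\{\ell,e\},\ \ell-(m-2e)\bigr\}.
\]
The first term bounds $|E_{x,y}\cap I_{x,y}|$ when $E_{x,y}$ misses one of the intervals in~\eqref{eq:ends}.
The second term does so when $E_{x,y}$ contains almost all of $[e,m-e]$.
As $E$ is compressible, $\mu(E'\cap I)\ge\mu(E\cap I)$.

The set $E'$ is monotone in a stronger sense, with no condition on $z$: for points of $T$,
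\begin{equation}
  \label{eq:strong}
  (t,x,y,z)\in E',\quad t'\ge t,\quad x'\le x,\quad y'\le y
  \quad\Longrightarrow\quad(t',x',y',z')\in E'.
\end{equation}
Indeed, $E_{x,y}$ is nonempty in this situation, and monotonicity of $E$ gives $E_{x',y'}\supseteq E_{x,y}+[0,m'-m]$ with $m'\coloneqq1-x'-y'$.
By~\eqref{eq:growth}, $m'-\ell(x',y')\le m-\ell(x,y)<t\le t'$.

\emph{Step 2: compression of slices.}
Let $J_t$ be the set of all $(x,y)$ with $(t,x,y,1-t-x-y)\in T\setminus E'$, and put $L(t)\coloneqq\sqrt{2|J_t|}\le1-t$.
By~\eqref{eq:strong}, the translate $J_t+(t,t)$ is an upper set of $\Delta$.
The set $E''\coloneqq\{u\le1-L(t)\}$ has slices of the same area as $E'$.
By Lemma~\ref{lem:planar}, the complementary slice of $E''$ covers at least as much of $R$ as that of $E'$, and hence no more of $I$.
Integrating over $t$, we find
\[
  \mu(E'')=\mu(E),\qquad\mu(E''\cap I)\ge\mu(E\cap I).
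\]

\emph{Step 3: the new slices fit together.}
We claim that
\begin{equation}
  \label{eq:L}
  L(t-\varepsilon)\ge L(t)+\varepsilon\qquad\text{if }L(t)>0\text{ and }0<\varepsilon\le t.
\end{equation}
Let $A\coloneqq\{x:(x,1-t-x)\in J_t\}$.
If $(x,y)\in J_t$, then $x\le1-t-y$, and both numbers belong to $A$.
Hence $|J_t|\le|A|^2/2$, that is, $|A|\ge L(t)$.
By~\eqref{eq:strong}, the set $J_{t-\varepsilon}$ contains $J_t$.
For $0<\delta<\varepsilon$, it also contains the points of the line $x+y=1-t+\delta$ with $x\in A+[0,\delta]$.
Using~\eqref{eq:growth}, we get
\[
  |J_{t-\varepsilon}|\ge|J_t|+\int_0^\varepsilon(|A|+\delta)\de\delta\ge\tfrac12\bigl(L(t)+\varepsilon\bigr)^2,
\]
which proves~\eqref{eq:L}.

Consequently, $L$ is nonincreasing, and $a(u)\coloneqq\inf\{t\in[0,1]:L(t)\le1-u\}$ is nondecreasing and $1$-Lipschitz with $0\le a(u)\le u$.
So $g(u)\coloneqq u-a(u)$ belongs to $\mathcal G$, and $E''=\{x\le g(u)\}$ up to a null set.
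By~\eqref{eq:profile} and Lemma~\ref{lem:profile}, one of the sets $\{t\ge a\}$ and $\{x\le a\}$ of measure $\mu(E)$ meets $I$ in at least as large a set as $E''$ does.
Lemma~\ref{lem:shuffles} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\emph{The bounds.}
The inequality $|\rho|\le\sigma$ is clear.
Let $C\in\CC_0$.
Since $\sigma_+$ is even, we may replace $C$ by $C^\perp$ if necessary and assume that $C^\perp$ has no dip.
Lemma~\ref{lem:volume}, Proposition~\ref{prop:main} and~\eqref{eq:sigma-f} then give $\sigma(C)\le\sigma_+(\rho(C))$.

\emph{Attainment.}
Let $F_r\coloneqq rM+(1-r)\Pi$ for $r\ge0$ and $F_r\coloneqq|r|W+(1-|r|)\Pi$ for $r<0$.
Then $\rho(F_r)=r$ and $\sigma(F_r)=|r|$.
Both $F_r$ and $S_{s(r)}$ are concave along lines of slope $-1$.
Their mixtures therefore belong to $\CC_0$, and all of them have Spearman's rho $r$.
By continuity, their values of $\sigma$ cover $[|r|,\Sigma(s(r))]$.
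The reflections of the mixtures constructed for $-r$ cover $[|r|,\Sigma(s(-r))]$.
\qed

\section{Exact fibers near perfect rank correlation}
\label{sec:near}

A small monotone set need not be compressible.
We show that, after the removal of two pieces that contain little of $I$, its intersection with $I$ is covered by two disjoint compressible subsets.
Put $d_0\coloneqq512000^{-6}$.

\begin{lemma}[Removing a thin part]
\label{lem:cut}
Let $0<d\le d_0$, and let $E$ be monotone with $\mu(E)\le d$.
Then there is $\theta\in(0,\frac15]$ with
\[
  \mu\bigl(E\cap I\cap\{x>\theta\}\bigr)\le\tfrac14d^{1/3}\,\mu\bigl(E\cap\{x>\theta\}\bigr).
\]
The same holds with $y$ in place of $x$.
\end{lemma}

\begin{proof}
Put $G(\theta)\coloneqq\mu(E\cap\{x>\theta\})$, and let $0<\delta\le\theta$.
If $(t,x,y,z)\in E$ with $x>\theta$, then $E$ contains all tables with
\[
  \theta-\delta<x'<\theta,\qquad0<y'<y,\qquad t<t'<t+\theta-x'.
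\]
These tables have measure $3y\delta^2$.
Hence $y\le Y\coloneqq G(\theta-\delta)/(3\delta^2)$ on $E\cap\{x>\theta\}$.
On $I$, we have $\min\{t,z\}<\sqrt{xy}$, so $|I_{x,y}|\le2\sqrt y$.
Therefore
\[
  \mu\bigl(E\cap I\cap\{x>\theta\}\bigr)\le8Y^{3/2}\le2\delta^{-3}G(\theta-\delta)^{3/2}.
\]

Suppose that no $\theta$ as in the statement exists, and put $G_k\coloneqq G(\frac15(1-2^{-k}))$.
Taking $\delta=2^{-k}/10$ gives
\[
  G_{k+1}\le8000\,d^{-1/3}\,8^k\,G_k^{3/2}.
\]
Since $G_0\le d$ and $8000\,d^{1/6}\le\frac1{64}$, induction shows that $G_k\le64^{-k}d$.
Thus $G(\frac15)=0$, and $\theta=\frac15$ has the required property, a contradiction.
The statement for $y$ follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Put $r_0\coloneqq1-2d_0$.
By Theorem~\ref{thm:class} and reflection, it suffices to show that $\mu(E\cap I)\le f(d)$ for every monotone $E$ with $0<d\coloneqq\mu(E)\le d_0$.

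Apply Lemma~\ref{lem:cut} to $E$ with the variable $x$, and then to the monotone set $E\cap\{x\le\theta\}$ with the variable $y$.
This splits $E$ into two removed pieces $E_1,E_2$ and a monotone remainder $E^*\subseteq\{x\le\frac15,\ y\le\frac15\}$.
As $f(d)\ge\frac14d^{4/3}$,
\begin{equation}
  \label{eq:pieces}
  \mu(E_j\cap I)\le\frac{f(d)}{d}\,\mu(E_j)
\end{equation}
holds for $j=1,2$.

The sets $E_3\coloneqq E^*\cap\{t>\frac12\}$ and $E_4\coloneqq E^*\cap\{z>\frac12\}$ are disjoint and monotone.
They are compressible because each of their sections lies in one half of $[0,m]$.
Proposition~\ref{prop:main}, the convexity of $f$ and $f(0)=0$ give~\eqref{eq:pieces} for $j=3,4$.

At all other points of $E^*$, we have $t,z\le\frac12$ and $t+z\ge\frac35$, so that $tz\ge\frac1{20}>\frac1{25}\ge xy$.
These points do not belong to $I$.
Summing~\eqref{eq:pieces} over $j$ completes the proof.
\end{proof}

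\section{A bound for all copulas}
\label{sec:all}

Let $C^\top(u,v)\coloneqq C(v,u)$, and let $\eta(C)\coloneqq\frac12(\nu(C)+\nu(C^\top))$ be the symmetrized Blest coefficient of \cite{gp}.
We need two facts from \cite[Thm.~1.1 and Sec.~2]{rockel}.
Every copula satisfies
\begin{equation}
  \label{eq:source}
  |\eta(C)-\rho(C)|\le\omega(\rho(C)),
  \qquad
  \eta(C^\perp)-\rho(C^\perp)=\tfrac12\bigl(\nu(C^\top)-\nu(C)\bigr).
\end{equation}
The link to $\sigma$ is provided by the function
\[
  a(u)\coloneqq\int_0^1\bigl(C(u,v)-uv\bigr)\de v.
\]
For $(U,V)\sim C$, its derivative is $a'(u)=\frac12-\E[V\mid U=u]$ almost everywhere.

\begin{lemma}[Reduction to the regression function]
\label{lem:regression}
For every $C\in\CC$,
\[
  \sigma(C)\le\frac12+12\int_0^1\frac{a(u)^2}{u(1-u)}\de u.
\]
\end{lemma}

\begin{proof}
Fix $u\in(0,1)$.
The function $\varphi(v)\coloneqq C(u,v)-uv$ vanishes at $0$ and $1$ and has slopes in $[-u,1-u]$.
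On a component of $\{\varphi\ne0\}$ of length $\ell$, the graph of $|\varphi|$ thus lies under a triangle of area $u(1-u)\ell^2/2$.
Write the integrals of the positive and the negative part of $\varphi$ as $u(1-u)P/2$ and $u(1-u)N/2$.
Summing over the components gives $\sqrt P\le|\{\varphi>0\}|$ and $\sqrt N\le|\{\varphi<0\}|$.
Hence $(\sqrt P\pm\sqrt N)^2\le1$, and
\[
  0\le\bigl(1-(\sqrt P+\sqrt N)^2\bigr)\bigl(1-(\sqrt P-\sqrt N)^2\bigr)=1-2(P+N)+(P-N)^2.
\]
This inequality reads
\[
  \int_0^1|\varphi(v)|\de v\le\frac{u(1-u)}{4}+\frac{a(u)^2}{u(1-u)},
\]
and it remains to integrate over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{The bound involving Blest's coefficient.}
Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$.
Since $a'$ has mean zero and $\int_0^1(a')^2\de u\le\operatorname{Var}(V)=\frac1{12}$, we can write
\[
  \sqrt{12}\,a'=\sum_{k\ge1}\lambda_kL_k,\qquad\sum_{k\ge1}\lambda_k^2\le1.
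\]
Legendre's equation gives $A_k(u)\coloneqq\int_0^uL_k=-u(1-u)L_k'(u)/(k(k+1))$.
Integrating by parts shows that the functions $A_k$ are orthogonal with respect to the weight $1/(u(1-u))$, with squared norms $1/(k(k+1))$.
The series $\sum\lambda_kA_k$ converges uniformly to $\sqrt{12}\,a$.
Lemma~\ref{lem:regression} and Fatou's lemma therefore give
\[
  \sigma(C)\le\frac12+\sum_{k\ge1}\frac{\lambda_k^2}{k(k+1)}
  \le\frac12+\frac{\lambda_1^2}{2}+\frac{\lambda_2^2}{6}+\frac{1-\lambda_1^2-\lambda_2^2}{12}.
\]
From $L_1'=\sqrt{12}$ and $L_2'(u)=6\sqrt5\,(2u-1)$, we obtain
\[
  \lambda_1=-12\int_0^1a\de u=-\rho(C),
  \qquad
  \lambda_2=12\sqrt{15}\int_0^1(1-2u)\,a\de u=\sqrt{15}\,\bigl(\nu(C)-\rho(C)\bigr).
\]
This proves~\eqref{eq:blest}.

\emph{Eliminating Blest's coefficient.}
Put $r\coloneqq\rho(C)$, $\delta_1\coloneqq\nu(C)-r$ and $\delta_2\coloneqq\nu(C^\top)-r$.
Applying~\eqref{eq:source} to $C$ and to $C^\perp$ gives $|\delta_1+\delta_2|\le2\omega(r)$ and $|\delta_1-\delta_2|\le2\omega(-r)$.
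Hence
\[
  \min\{|\delta_1|,|\delta_2|\}\le\tfrac12\bigl(|\delta_1|+|\delta_2|\bigr)\le\max\{\omega(r),\omega(-r)\}=\omega(|r|).
\]
For the last identity, note that $\omega''(r)$ is a negative multiple of $(1-r)^{-2/3}$.
The function $\omega(r)-\omega(-r)$ is thus concave on $[0,1]$, and it vanishes at both endpoints.
Since $\rho$ and $\sigma$ are invariant under transposition, we may apply~\eqref{eq:blest} to both $C$ and $C^\top$, and~\eqref{eq:universal} follows.

\emph{The largest difference.}
With $s\coloneqq s(|r|)\in[0,2^{-1/3}]$, inequality~\eqref{eq:universal} becomes
\[
  \sigma(C)-|r|\le\tfrac13s^3+\tfrac53s^6+5s^6(1-s)^2.
\]
The right-hand side has the nonnegative derivative $s^2+10s^5(4-7s+4s^2)$, so it is largest at $s=2^{-1/3}$, that is, at $r=0$.
This gives the stated upper bound.
The maximum exists by compactness of $\CC$, and $S_{2^{-1/3}}$ provides the lower bound.
\end{proof}

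\section{Open problems}
\label{sec:open}

We conjecture that $\sigma(C)\le\sigma_+(\rho(C))$ for every copula.
By Theorems~\ref{thm:class} and~\ref{thm:near}, a counterexample would need $|\rho(C)|<r_0$ and dips in both $C$ and $C^\perp$.
It would also have to lie in the narrow strip between $\sigma_+$ and the bound~\eqref{eq:universal}.

The absence of dips enters the proof of Proposition~\ref{prop:main} only in Step~1.
If a section of $E$ occupies both ends of its segment and leaves a gap in the middle, then pushing it to one end can reduce its overlap with $I$.
A proof of the conjecture along our lines would have to recover this loss in the later steps.

The exact region of $\eta$ and $\sigma$, asked for in \cite{rockel}, also remains open.
For symmetric copulas, $\eta=\nu$, so~\eqref{eq:blest} gives a joint constraint on $\rho$, $\eta$ and $\sigma$ in that case.

\end{document}
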